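# Modulo Binning Is Minimax Optimal for One-Shot Scalar Wyner–Ziv Compression: The Exact Excess-Distortion Probability under Symmetric Unimodal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real source $X$ is described by one of $N\ge2$ messages to a decoder that alone observes $Y=X+Z$. The noise $Z$ is independent of $X$ and has a symmetric unimodal density, such as a Gaussian, Laplacian or uniform one. We show that, for the worst-case source distribution, the smallest probability of an error larger than $\Delta$ is exactly $\mathbb P[|Z+U|>N\Delta]$, where $U$ is uniform on $[-\Delta,\Delta]$. It is attained by dithered uniform quantization followed by reduction modulo $N$, a code that does not depend on the noise. For a uniform source with noise added modulo 1, the same expression is the exact optimum when $1/(2N\Delta)$ is an integer greater than one. The optimal encoder is then unique up to symmetry, unless the noise density is constant on $((N-1)\Delta,(N+1)\Delta)$. For log-concave noise, we give an explicit condition under which entropy coding cannot improve the worst-case value. We also solve the two-encoder version of the modulo-1 model under divisibility conditions, and find that separate encoding loses nothing. Finally, we give a side information model in which periodic binning is suboptimal under mean absolute error.

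## I. Introduction

Binning is the basic tool of distributed compression. Slepian and Wolf [1] used it to show that separate lossless encoders can match a joint encoder. Wyner and Ziv [2] used it to find the rate–distortion function when side information (SI) is known only to the decoder. Both theorems concern random bins and long blocks.

When a single sample is compressed, the standard substitute is to quantize uniformly and send the index modulo $N$. This is the scalar case of nested lattice and coset coding [3], [4], and it is a building block in distributed mean estimation [5]. Neural compressors trained without any imposed structure arrive at similar periodic maps [6]. It is therefore natural to ask whether this code is optimal. The difficulty is the converse. A bin may be any measurable set, and the reconstruction may vary arbitrarily with the SI.

The usual criterion in nonasymptotic lossy compression is the probability of excess distortion [7]. For the Wyner–Ziv problem, Li and Anantharam [8] gave a general one-shot achievability bound. Zhou [9] recently found the second-order asymptotics for finite alphabets. For scalar codes, Tu, Li and Blum [10] gave necessary conditions and an iterative design. Reani and Merhav [11] derived lower bounds from generalized data processing inequalities. They also record the conjecture that optimal quantizers have a periodic structure at high resolution. These results do not identify an optimal code at a given finite rate for a continuous source with noisy SI.

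Our starting point is the work of Ülger and Erkip [12]. Motivated by exact point-to-point results for uniform and manifold sources [13]–[15], they studied a uniform source whose SI is corrupted by uniform noise modulo 1. Under mean absolute error, they obtained an upper bound from periodic binning and a lower bound by revealing the SI to the encoder. A lower bound of this kind cannot measure the cost of hiding the SI from the encoder.

We prove a converse that measures this cost exactly under the excess-distortion criterion. The uniform noise of [12] turns out to be the decisive case. One code is optimal for uniform noise of every width, and every symmetric unimodal noise is a mixture of uniform noises. For all such noises and all $N\ge2$, we thus obtain the exact worst-case performance over real sources. We also obtain the exact optimum for the uniform source when the unit interval holds a whole number of code periods, at least two. If the noise density is strictly decreasing in $|z|$, every optimal encoder for that source is then periodic. The code is classical. Our contribution is the converse, which rests on a sharp inequality for the sliding maximum of a Lipschitz function.

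Section II defines the models. Section III proves the main theorems and then treats entropy coding, two encoders and average distortion. Section IV gives examples and states what remains open.

## II. System Model

Throughout, $Z$ is independent of $X$ and is *symmetric unimodal*: it has an even density that is nonincreasing on $(0,\infty)$. We write $|A|$ for Lebesgue measure and $a_+=\max(a,0)$. Logarithms are natural.

**Definition 1.** In the *circular model*, $X\sim\mathrm{Unif}([0,1))$, $|Z|\le 1/2$ and $Y=X+Z \pmod 1$. The distortion $d(x,\hat x)$ is the distance on the circle $\mathbb R/\mathbb Z$. In the *linear model*, $X$ is a real random variable, $Y=X+Z$ and $d(x,\hat x)=|x-\hat x|$.

The circular model includes wrapped Gaussian and von Mises noise. It also includes the noisy SI of [12], where $Z\sim\mathrm{Unif}([-\alpha/2,\alpha/2])$ with $0<\alpha\le1/2$.

**Definition 2.** A one-shot code with decoder-only SI consists of a measurable encoder $f$ with countable range and a measurable decoder $g$. Its reconstruction is $\hat X=g(f(X),Y)$, and its excess-distortion probability at threshold $\Delta>0$ is
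$$P_e(f,g)=\mathbb P[d(X,\hat X)>\Delta].$$
The sets $f^{-1}(i)$ are its *bins*, and $H(f)$ is the entropy of $f(X)$. We write $P^*(N,\Delta)$ for the infimum of $P_e$ over codes with at most $N$ bins.

Our converses extend to codes with private or shared randomness by conditioning on that randomness.

**Definition 3.** The *modulo code* has encoder $f(x)=\lfloor x/(2\Delta)\rfloor \bmod N$. Given $(i,y)$, its decoder outputs the midpoint nearest to $y$ among the quantization intervals with index $i$. In the *dithered* modulo code, all intervals are shifted by a shared random amount, uniform on $[0,2\Delta)$.

Let $Q(z)=\mathbb P[Z>z]$, and let $V\sim\mathrm{Unif}([-1,1])$ be independent of $Z$. For real $n\ge1$, define
$$
\begin{aligned}
\varepsilon(n)&=\mathbb P[|Z+\Delta V|>n\Delta]=\mathbb P[|Z|>(n+V)\Delta]=\frac1\Delta\int_{(n-1)\Delta}^{(n+1)\Delta}Q(z)\,dz,\\
\psi(n)&=-\varepsilon'(n)=Q((n-1)\Delta)-Q((n+1)\Delta).
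\end{aligned}\tag{1}
$$

By Khinchine's theorem [16, Sec. V.9], there is a random radius $R>0$ such that $Z$ is uniform on $[-r,r]$ given $R=r$. Thus $Z$ has density $\mathbb E[\mathbf 1\{R>|z|\}/(2R)]$, and $\mathbb E R=2\,\mathbb E|Z|$. Any almost sure bound on $|Z|$ also bounds $R$.

Both $\varepsilon$ and $\psi$ are averages over $R$ of their values $\varepsilon_r$ and $\psi_r$ for uniform noise. In the proofs we often use *normalized units*, in which $2\Delta=1$ and the circle has length $C=1/(2\Delta)$. In these units, with $\theta=\min\{1,(r-\frac{n-1}2)_+\}$,
$$
\psi_r(n)=\frac{\theta}{2r},\qquad
\varepsilon_r(n)=\begin{cases}\theta^2/(2r),&\theta<1,\\ 1-n/(2r),&\theta=1.\end{cases}\tag{2}
$$

## III. Main Results

We first note what happens when the encoder also knows $Y$ in the circular model. The $N$ reconstructions cover a set of measure at most $2N\Delta$, and the best such set is the arc centered at $Y$. The optimal excess-distortion probability is therefore $2Q(N\Delta)$. Our first theorem shows that hiding $Y$ from the encoder replaces this tail probability by its average (1).

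### A. Decoder-Only Side Information

**Theorem 1 (Uniform Source).** *Consider the circular model, with an integer $N\ge2$ and $4N\Delta\le1$.*

*(a) Every code with at most $N$ bins satisfies $P_e\ge\varepsilon(N)$.*

*(b) If $1/(2N\Delta)$ is an integer, the modulo code attains this bound, so*
$$P^*(N,\Delta)=\mathbb P[|Z+\Delta V|>N\Delta].$$

*(c) Suppose the density of $Z$ is not constant on $((N-1)\Delta,(N+1)\Delta)$. If a code attains the bound in (a), then $1/(2N\Delta)$ is an integer and its encoder is the modulo encoder, up to a rotation, a relabeling and a null set.*

The proof uses two lemmas. For a continuous function $F$ on a circle, define the sliding maximum
$$M_\rho F(y)=\max_{|z|\le\rho/2}F(y+z).$$

**Lemma 1 (Sliding Maximum).** *Let $F$ be a 1-Lipschitz function from a circle of any length to $[0,1]$, and let $k\ge0$. For $\theta\in[0,1)$, put*
$$u_\theta=(M_{k+2\theta}F-\theta)_+,\qquad \Phi(\theta)=\int u_\theta,\qquad \Pi(\theta)=(1-\theta)(k+1+\theta).$$
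*Then $\Phi/\Pi$ is nonincreasing.*

*Proof.* Fix $\theta\in(0,1)$, and write $u=u_\theta$, $\kappa=k+2\theta$ and $h=1-\theta$. Then $u$ is 1-Lipschitz with values in $[0,h]$. Also $\Pi=h(h+\kappa)$ and $\Pi'=-\kappa$. Define
$$\Lambda=\int_{\{u>0\}}(1-|u'|).$$
For $\tau>0$, let $\nu(\tau)$ be the number of component arcs of $\{u>\tau\}$, with $\nu(\tau)=0$ if this set is the whole circle.

Each such arc contains a *plateau* of length $\kappa$ on which $u$ is constant. Indeed, $u=\tau$ at the ends of the arc, so $u$ attains its maximum over the arc at an interior point $y$. We have $u(y)=F(c)-\theta$ for some $c$ within $\kappa/2$ of $y$. Hence $u\ge u(y)$ on $[c-\kappa/2,c+\kappa/2]$. This interval contains $y$, so it lies in the same component, and $u$ is constant on it. Each plateau contributes $\kappa$ to $\Lambda$, so
$$\nu(\tau)\le\Lambda/\kappa.\tag{3}$$

The area formula for Lipschitz functions [17] gives $\int w(u)|u'|=\int w(\tau)\,\#\{u=\tau\}\,d\tau$ for Borel $w\ge0$. In particular, almost every level set is finite. A function has only countably many local extreme values, so for almost every $\tau$, each point of the level set is a crossing. Thus $\#\{u=\tau\}=2\nu(\tau)$ almost everywhere, and
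$$\int|u'|=2\int_0^h\nu(\tau)\,d\tau,\qquad \int u|u'|=2\int_0^h\tau\,\nu(\tau)\,d\tau.\tag{4}$$
By (3) and (4),
$$\Phi=\int u(1-|u'|)+\int u|u'|\le h\Lambda+\frac{h^2\Lambda}{\kappa}=\frac{\Lambda\Pi}{\kappa}.\tag{5}$$

For small $s>0$, we have $u_{\theta+s}=(M_{2s}u-s)_+$. The operator $M_{2s}$ extends each arc of $\{u>\tau\}$ by $s$ at both ends. Therefore
$$\Phi(\theta+s)\le\int_s^h\big(|\{u>\tau\}|+2s\,\nu(\tau)\big)\,d\tau .$$
Subtract $\Phi(\theta)=\int_0^h|\{u>\tau\}|\,d\tau$, divide by $s$ and let $s\downarrow0$. Since $u'=0$ almost everywhere on $\{u=0\}$, wherever $\Phi$ is differentiable we get
$$\Phi'\le-|\{u>0\}|+\int|u'|=-\Lambda\le-\frac{\kappa\Phi}{\Pi}=\frac{\Pi'\Phi}{\Pi}.\tag{6}$$
The function $\Phi$ is Lipschitz because $F$ is, so (6) proves the lemma. ∎

The next lemma bounds the errors made in one bin by an affine function of the probability of that bin. Treating one cell at a time is familiar from point-to-point converses [13], [15].

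**Lemma 2 (One Bin).** *Let $A$ be a bin of any code, let $p=\mathbb P[X\in A]$, and let $n\ge2$ be real. In the circular model, if $4n\Delta\le1$ or $|Z|\le1/4$, then*
$$\mathbb P[X\in A,\ d(X,\hat X)>\Delta]\ge p\,\varepsilon(n)-(1-np)\,\psi(n).\tag{7}$$
*In the linear model with $X$ uniform on an interval of length $\ell$, (7) holds after subtracting $(2\Delta/\ell)\,\mathbb P[R>(n-1)\Delta]$ from its right side.*

*Proof.* We use normalized units and condition on $R=r$. Let $B_y=[y-r,y+r]$. Let $W_y$ be the arc of length 1 centered at the decoder output for this bin and for SI $y$. In the circular model, the probability that $X\in A$ and the reconstruction succeeds is
$$S=\frac1{2rC}\int|A\cap B_y\cap W_y|\,dy.$$
We must show that
$$S\le\psi_r(n)+p\,\big(1-\varepsilon_r(n)-n\psi_r(n)\big).\tag{8}$$
Take $\theta$ as in (2). If $\theta=0$, then (8) reads $S\le p$. If $\theta=1$, it reads $S\le1/(2r)$, which holds because $|W_y|\le1$.

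Now let $0<\theta<1$, so that $2r=n-1+2\theta>1$. Either hypothesis gives $2r+1\le C$. Under the first, $2r+1<n+2\le2n\le C$. Under the second, $1<2r\le C/2$. Hence, up to a null set, $B_y\cap W_y$ is contained in a unit arc that lies inside $B_y$.

Put $F(c)=|A\cap[c-\frac12,c+\frac12]|$ and $k=n-2$. The function $F$ is 1-Lipschitz with values in $[0,1]$. Since $2r-1=k+2\theta$,
$$|A\cap B_y\cap W_y|\le M_{k+2\theta}F(y)\le\theta+u_\theta(y).$$
Moreover, $M_kF(y)$ is at most the measure of $A$ in the arc of length $k+1$ centered at $y$. Integrating gives $\Phi(0)\le(k+1)|A|=\Pi(0)|A|$. By Lemma 1,
$$\Phi(\theta)\le\Pi(\theta)|A|.\tag{9}$$
As $|A|=pC$, we obtain $S\le(\theta+p\,\Pi(\theta))/(2r)$. This is (8), because $\Pi(\theta)=2r-\theta^2-n\theta$.

In the linear model, let $C=\ell/(2\Delta)$. The same argument applies, with Lemma 1 used on a sufficiently long circle containing the source interval. The only change is that $y$ ranges over length $C+2r$. This adds $\theta/C$ to the bound on $S$. Averaging over $R$ completes the proof in both models. ∎

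*Proof of Theorem 1.* Apply (7) with $n=N$ to all $N$ bins, including any empty ones. Their probabilities satisfy $\sum_i(1-Np_i)=0$, so summing proves (a).

For (b), let $c$ be the midpoint of the quantization interval containing $X$. Then $X-c$ is distributed as $\Delta V$ and is independent of $Z$. Midpoints with the same index are spaced $2N\Delta$ apart around the circle. The decoder therefore outputs $c$ whenever $|X-c+Z|<N\Delta$, which gives $P_e\le\varepsilon(N)$.

Part (c) is proved in Appendix A. ∎

Parts (a) and (b) also hold for the distance $|x-\hat x|$ on $[0,1]$ used in [12]. That distance dominates the circular one, and the proof of (b) recovers the correct interval. Since Lemma 2 is proved for each value of $R$, Theorem 1 also holds if the decoder is told $R$.

On the real line, no integrality condition is needed.

**Theorem 2 (Real Sources).** *Consider the linear model, with any integer $N\ge2$ and any $\Delta>0$. The dithered modulo code has $P_e\le\varepsilon(N)$ for every source distribution. If $X$ has a unimodal density with supremum $p_{\max}$, then*
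$$\varepsilon(N)-2N\Delta\,p_{\max}\le P^*(N,\Delta)\le\varepsilon(N).$$
*Consequently $\sup_{P_X}P^*(N,\Delta)=\varepsilon(N)$, and the dithered modulo code is minimax among all randomized codes with $N$ messages.*

*Proof.* With dither, the quantization error is uniform on $[-\Delta,\Delta]$ for every value of $X$. The proof of Theorem 1(b) then gives $P_e\le\varepsilon(N)$. For a given source, some fixed value of the dither does at least as well.

If $X$ is uniform on an interval of length $\ell$, summing the bound of Lemma 2 over the bins gives $P_e\ge\varepsilon(N)-2N\Delta/\ell$. For a unimodal density $p_X$, draw $T$ uniformly from $(0,p_X(X))$. Given $T=t$, the source is uniform on the interval $\{p_X>t\}$, whose length we denote by $\ell(t)$. The density of $T$ is $\ell(t)$ on $(0,p_{\max})$, so $\mathbb E[1/\ell(T)]=p_{\max}$. Averaging over $T$ proves the lower bound. Letting $p_{\max}\to0$ proves the last claim. ∎

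### B. Entropy Coding

Following [12], we now allow countably many bins and constrain only $H(f)$. An encoder may then give up on part of the source at little cost in rate. The following condition ensures that this does not pay.

**Theorem 3 (Entropy-Coded Converse).** *Suppose the density of $Z$ is also log-concave, and the integer $N\ge2$ satisfies*
$$\varepsilon(N)+N\psi(N)\log N\le\varepsilon(2)+\psi(2).\tag{10}$$
*Let $(f,g)$ be any code with $H(f)\le\log N$.*

*(a) In the circular model with $|Z|\le1/4$, we have $P_e\ge\varepsilon(N)$.*

*(b) In the linear model with a unimodal source density, we have $P_e\ge\varepsilon(N)-(4\,\mathbb E|Z|+2\Delta)\,p_{\max}$.*

Under these hypotheses, the optimal values in Theorems 1(b) and 2 are thus unchanged by entropy coding. For fixed $Z$ and $\Delta$, condition (10) holds for all large $N$, because log-concave tails decay at least exponentially.

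*Proof.* Put $\lambda=N\psi(N)$. If $\lambda=0$, then $\varepsilon(N)=0$ and there is nothing to prove, so assume $\lambda>0$. Define $\tilde\varepsilon(n)=\varepsilon(n)$ for $n\ge2$, and $\tilde\varepsilon(n)=\varepsilon(2)+(2-n)\psi(2)$ for $1\le n<2$. We claim that
$$\Xi(n):=\tilde\varepsilon(n)+\lambda\log n\ge\Xi(N)\qquad\text{for all }n\ge1.\tag{11}$$

We have $n\,\Xi'(n)=\lambda-\chi(n)$, where $\chi(n)=n\min\{\psi(n),\psi(2)\}$. Convolution preserves log-concavity [18], so $\psi$ is log-concave, and hence so is $\chi$. Also $\chi(N)=\lambda$, and (10) says that $\Xi(1)\ge\Xi(N)$.

If $\chi>\lambda$ somewhere to the right of $N$, log-concavity forces $\chi<\lambda$ on $[1,N)$. Then $\Xi(1)<\Xi(N)$, a contradiction. So $\Xi$ is nondecreasing on $[N,\infty)$. On $[1,N]$, the set $\{\chi\ge\lambda\}$ is an interval ending at $N$. Thus $\Xi$ first increases and then decreases there, and its minimum is at an endpoint. This proves (11).

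For (a), apply (7) to each bin of probability $p_i>0$, with $n_i=\max\{2,1/p_i\}$. The right side of (7) equals $p_i\tilde\varepsilon(1/p_i)$. Hence
$$P_e+\lambda H(f)\ge\sum_ip_i\,\Xi(1/p_i)\ge\varepsilon(N)+\lambda\log N.\tag{12}$$

For (b), first let $X$ be uniform on an interval of length $\ell$. If $R>(n_i-1)\Delta$, then $1/p_i<1+R/\Delta$, and this can hold for at most $1+R/\Delta$ bins. The correction terms in Lemma 2 therefore total at most $(2\Delta+2\,\mathbb ER)/\ell$, and (12) holds with this amount subtracted. Now condition on $T$ as in Theorem 2, and use $H(f(X)\mid T)\le H(f)$. ∎

Since (12) is linear in $P_e$ and $H(f)$, the theorem also covers time sharing between codes.

### C. Two Encoders

Suppose next that $X$ and $Y$ in the circular model are both compressed. The decoder fails unless both reconstructions are within $\Delta$. The following is a one-shot lossy counterpart of the Slepian–Wolf theorem.

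**Theorem 4 (Separate and Joint Encoding).** *Let $k,a,b$ be positive integers with $kab\ge k+3$. Put $N_1=ka$, $N_2=kb$ and $\Delta=1/(2kab)$. In the circular model, both of the following equal $\varepsilon(k)$:*

- *the minimum failure probability of separate encoders of $X$ and $Y$ with $N_1$ and $N_2$ messages;*
- *the minimum failure probability of a joint encoder of $(X,Y)$ with $N_1N_2$ messages.*

*Proof.* We use normalized units, so $C=kab$ and $N_1N_2=kC$. A joint encoder can simulate separate ones. It therefore suffices to prove achievability for separate encoders and a converse for a joint encoder.

For achievability, we split a coset code between the encoders, in the manner of [19]. Let $I=\lfloor X\rfloor$ and $J=\lfloor Y+\frac{k-1}2\rfloor\bmod C$. The first encoder sends $I\bmod ka$. The second sends $J\bmod k$ and $\lfloor J/(ka)\rfloor$.

Write $X=I+\frac12+U$. Then $J-I\equiv\lfloor U+Z+k/2\rfloor\pmod C$, and this integer lies in $\{0,\dots,k-1\}$ when $|U+Z|<k/2$. On that event, the decoder finds the difference from the two residues modulo $k$. It then recovers $J\bmod ka$, then $J$, and finally $I$. It outputs the two interval midpoints, and fails with probability at most $\varepsilon(k)$.

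For the converse, condition on $R=r$, and take $\theta$ from (2) with $n=k$. The pair $(X,Y)$ is uniform on the band $|z|\le r$ of the torus, where $z=y-x$ is reduced to $[-C/2,C/2)$. The band has area $2rC$. A joint code can succeed only on a union $\Omega$ of $kC$ axis-parallel unit squares. If $\theta=0$, there is nothing to prove. If $\theta=1$, the bound $|\Omega|\le kC$ suffices.

Let $0<\theta<1$ and $z_0=-(k+1)/2$. For $j\in\mathbb Z$ and $s\in[0,1)$, define
$$\tilde w(z_0+j+s)=\Big(1-\frac jk\Big)\mathbf 1\{s\ge1-\theta\}+\frac jk\,\mathbf 1\{s\le\theta\}.$$
Let $w$ equal $\tilde w$ on the unit cells $j=0,\dots,k$, and zero elsewhere. Almost everywhere, $w$ is even and $0\le w\le\mathbf 1_{[-r,r]}$. The integral of $\tilde w$ over each cell is $\theta$, so $\int w=(k+1)\theta$.

Let $K(z)=(1-|z|)_+$. Since $C\ge k+3$, the integral of $w(z)$ over a unit square is $(K*w)(c)$, where $c$ is the value of $z$ at its center. We claim that
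$$K*w\le\gamma:=\theta+\theta(1-\theta)/k.\tag{13}$$
The second derivative of $K*\tilde w$ is $\tilde w(c+1)-2\tilde w(c)+\tilde w(c-1)=0$. At every point $z_0+j$, its value is
$$\theta+\frac1k\Big(\int_{1-\theta}^1s\,ds-\int_0^\theta s\,ds\Big)=\gamma.$$
Hence $K*\tilde w\equiv\gamma$, and $(K*w)(c)=\gamma$ for $|c|\le(k-1)/2$.

For $c=(k-1)/2+s$ with $0\le s\le1$, consider
$$(K*w)'(c)=\int_c^{c+1}w-\int_{c-1}^cw.$$
The first integral equals $(\theta-s)_+$. The second is at least $(\theta-s)_+$, since it covers all but a length $s$ of cell $k-1$, and $0\le w\le1$. For larger $c$, the first integral vanishes. So $K*w$ is nonincreasing beyond $(k-1)/2$, and (13) follows by symmetry.

Finally, split the indicator of the band as $(\mathbf 1_{[-r,r]}-w)+w$. Integrate the first part over the whole torus and the second over each square. The area of the band covered by $\Omega$ is at most
$$C\big(2r-(k+1)\theta\big)+kC\gamma=C(2r-\theta^2).$$
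The failure probability is thus at least $\theta^2/(2r)=\varepsilon_r(k)$. Averaging over $R$ completes the proof. ∎

### D. Average Distortion

When $|Z|\le1/4$, Lemma 2 holds at every threshold. It then bounds the whole distribution of the error.

**Corollary 1.** *In the circular model with $|Z|\le1/4$, every code with at most $N$ bins, where $N\ge2$, satisfies*
$$\mathbb E\,\rho\big(d(X,\hat X)\big)\ge\mathbb E\,\rho\Big(\frac{|Z|}{N+V}\Big)$$
*for every nondecreasing $\rho\ge0$. In particular,*
$$\mathbb E\,d(X,\hat X)\ge\frac{\mathbb E|Z|}{2}\log\frac{N+1}{N-1},\qquad \mathbb E\,d(X,\hat X)^2\ge\frac{\mathbb EZ^2}{N^2-1}.$$

*Proof.* Summing (7) with $n=N$ and using (1) gives $\mathbb P[d(X,\hat X)>\Delta]\ge\mathbb P[|Z|/(N+V)>\Delta]$ for all $\Delta>0$. This stochastic ordering proves the first claim. The others follow by computing $\mathbb E(N+V)^{-1}$ and $\mathbb E(N+V)^{-2}$. ∎

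For the noise of [12], the bound on mean absolute error is $\frac\alpha8\log\frac{N+1}{N-1}$. For every $N\ge2$, this is strictly larger than the bound $\alpha/(4N)$ that [12, Corollary 2] gives for such codes.

One might expect periodic binning to be optimal in average distortion as well. This is false in general. Suppose the decoder observes $(Y,R)$ in the linear model, that is, a random interval containing $X$. The modulo code remains minimax in excess-distortion probability, since our converse conditions on $R$. For a periodic encoder $f$, let $D(f)$ be the limit, as $\ell\to\infty$, of its minimum mean absolute error for $X\sim\mathrm{Unif}([0,\ell])$.

**Theorem 5 (Period Multiplication).** *Suppose the decoder observes $(Y,R)$, where $R$ has finite mean and support $[0,\infty)$, as it does for Gaussian and Laplacian noise. Let $f$ be a periodic encoder that is constant on each of finitely many intervals per period and is not almost everywhere constant. Then there is an encoder $f'$ with four times the period and the same index frequencies such that $D(f')<D(f)$.*

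*Proof.* See Appendix B. ∎

## IV. Illustrations and Discussion

The tail function $Q$ is convex and nonincreasing on $[0,\infty)$. Hence (1) gives
$$2Q(N\Delta)\le\varepsilon(N)\le2Q((N-1)\Delta).$$
The first inequality is strict unless the noise density is constant on $((N-1)\Delta,(N+1)\Delta)$. With Gaussian noise, hiding the SI from the encoder therefore has a positive cost for every $N\ge2$. The second inequality shows that one extra message is always enough to recover this cost.

The table lists the minimax value of Theorem 2 for Gaussian noise of standard deviation $\sigma$, with $N\Delta=3\sigma$. Condition (10) holds in the last three columns.

| $N$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| Decoder-only SI, $\varepsilon(N)$ | 0.0195 | 0.0085 | 0.0056 | 0.0033 |
| SI at both ends, $2Q(N\Delta)$ | 0.0027 | 0.0027 | 0.0027 | 0.0027 |

For the uniform noise of [12], $\varepsilon(N)=0$ exactly when $\alpha\le2(N-1)\Delta$. This is the rule used there, that intervals sharing an index be at least $\alpha$ apart. Under the conditions of Theorem 1(b), the same construction remains optimal when the rule is violated and decoding errors become unavoidable.

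The results also give an exact benchmark for a manifold source. Consider the circle source $e^{2\pi\mathrm iX}$ of [15], with SI obtained by adding circularly symmetric Gaussian noise in the plane. The modulus of the SI is independent of $X$. Given the modulus, the phase error is von Mises, and hence symmetric unimodal. For a squared-error threshold $\delta<1$, the largest arc covered by one reconstruction has half-angle $\arcsin\sqrt\delta$. Theorem 1 therefore applies with $\Delta=\arcsin(\sqrt\delta)/(2\pi)$. When $1/(2N\Delta)$ is an integer greater than one, the modulo encoder is optimal at every signal-to-noise ratio.

In summary, we have found exact one-shot limits for scalar Wyner–Ziv compression in symmetric unimodal noise under the excess-distortion criterion. We have not determined the optimum on the circle when $1/(2N\Delta)$ is not an integer, or the entropy-coded optimum between the rates $\log N$. For a fixed unimodal source, Theorem 2 leaves a gap of $2N\Delta p_{\max}$. We also do not determine the average-distortion function of [12]. Theorem 5 shows that periodic binning cannot be the answer to that question for all SI models.

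## Appendix A: Proof of Theorem 1(c)

We use normalized units. The hypothesis on the density means that $R\in(\frac{N-1}2,\frac{N+1}2)$ with positive probability. The converse holds for each $r$, so a code with $P_e=\varepsilon(N)$ meets it with equality for some $r$ in this interval. Hence (9) is an equality for every bin, with $k=N-2$ and some $\theta_0\in(0,1)$.

Fix a bin $A$ with $|A|>0$. The ratio $\Phi/\Pi$ is nonincreasing, is at most $|A|$ at $0$, and equals $|A|$ at $\theta_0$. So $\Phi=\Pi|A|$ on $[0,\theta_0]$. Fix $\theta\in(0,\theta_0)$, and use the notation of Lemma 1. Both ends of (6) equal $-\kappa|A|$. Thus $\Lambda=\kappa|A|$, and (5) is an equality. This has two consequences:

1. $|u'|=1$ almost everywhere on $\{0<u<h\}$.
2. $\nu(\tau)=|A|$ for almost every $\tau\in(0,h)$.

In particular, $L=|A|$ is an integer. Choose $\tau<\min\{h,1/2\}$ with $\nu(\tau)=L$. Each of the $L$ arcs of $\{u>\tau\}$ contains a plateau, whose height must be $h$ by the first consequence. The plateau centers $c_1,\dots,c_L$ therefore satisfy $F(c_j)=1$. Thus $A$ contains the unit arc centered at each $c_j$, up to a null set.

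Since $u$ is 1-Lipschitz, $u>\tau$ on the open arc about $c_j$ of radius $\kappa/2+h-\tau=N/2-\tau$. These arcs lie in distinct components. Hence $L(N-2\tau)\le C$, and distinct centers are at least $N-2\tau>1$ apart. The $L$ unit arcs are therefore separated, and they exhaust $A$ because $|A|=L$. It follows that the centers do not depend on $\tau$. Letting $\tau\downarrow0$ shows that they are at least $N$ apart and that $|A|\le C/N$.

The $N$ bins have total measure $C$, so each has measure exactly $C/N$. Thus $C/N=1/(2N\Delta)$ is an integer, and each bin consists of unit arcs whose centers are spaced exactly $N$ apart. Since the bins partition the circle, they are the bins of a rotated modulo encoder. ∎

## Appendix B: Proof of Theorem 5

Let $P$ be the period of $f$. After a shift and a relabeling, $f=1$ on $(-\eta,0)$ and $f=2$ on $(0,\eta)$ for some $0<\eta<P/2$.

Consider decoders $g(i,y,r)$ that commute with shifts by $4P$ and satisfy $|g(i,y,r)-y|\le r$. For such a decoder, put
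$$e_i(x)=\mathbb E|x-g(i,x+Z,R)|=\mathbb E\Big[\frac1{2R}\int_{x-R}^{x+R}|x-g(i,y,R)|\,dy\Big].$$
The quantity in brackets is continuous in $x$ and at most $2R$. Hence $e_i$ is continuous. Every $4P$-periodic encoder $f'$ with the same index set satisfies
$$D(f')\le\frac1{4P}\int_0^{4P}e_{f'(x)}(x)\,dx.\tag{14}$$
Equality holds for $f'=f$ if $g(i,y,r)$ is a median of $f^{-1}(i)\cap[y-r,y+r]$ whenever this set has positive measure. Indeed, this rule is optimal unless the observed interval meets an end of $[0,\ell]$. The contribution of that event vanishes as $\ell\to\infty$, because $\mathbb ER<\infty$.

For small $t$, let $f_t$ be obtained by moving the boundaries at $4P\mathbb Z$ by $t$, and those at $2P+4P\mathbb Z$ by $-t$. This preserves the index frequencies. For a fixed median decoder, the right side of (14) with $f'=f_t$ equals $D(f)$ at $t=0$. Its derivative there is
$$\frac{e_1(0)-e_2(0)-e_1(2P)+e_2(2P)}{4P}.\tag{15}$$

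Let $E$ be the set of observations $(y,r)$ with $y-r\in(-P,-P+\eta)$ and $y+r\in(P,P+\eta)$. For such an observation, periodicity shows that $f^{-1}(1)\cap[y-r,y+r]$ has equal measure on the two sides of the gap $(0,\eta)$. Both $0$ and $\eta$ are therefore medians.

Take two median decoders that output $0$ and $\eta$, respectively, for index 1 on $E$. Extend these choices by shifts of $4P$, and let the decoders agree elsewhere. Given $X=0$, the set $E$ has positive probability because $R$ has full support, while its nonzero translates have probability zero. Given $X=2P$, all of these sets have probability zero.

The two decoders thus have different values of $e_1(0)$, and the same values of the other three terms in (15). For at least one of them, (15) is nonzero. A small $t$ of the appropriate sign then gives $D(f_t)<D(f)$. ∎
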